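# Asymptotic Normality of the Rank-Based Bernstein Density Copula for Dependent Data, up to the Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Bernstein estimator of a copula density computed from the ranks of a stationary α-mixing sequence in dimension $d\ge2$. The evaluation point may lie on the boundary of the unit cube or drift towards it. The density may be unbounded, subject to two regularity conditions that the Clayton, Student and bivariate Gaussian copulas satisfy on the whole cube. Serial dependence is restricted by one condition, which combines mixing with a bound on repeated visits to small sets. Under these conditions, the estimator of order $k\to\infty$, centered at the smoothed density and scaled at its natural rate, is asymptotically normal if and only if an explicit effective sample size diverges. In that case the ranks have no first-order effect, except within $O(1/k)$ of a corner with tail dependence, where we identify the limit. The dependence condition allows polynomial mixing rates, and we show that these rates cannot be weakened.

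**Key words:** Copula density; Bernstein polynomial; ranks; α-mixing; tail dependence; central limit theorem.

## 1 Introduction

The copula of a random vector describes its dependence separately from its margins (Sklar, 1959). In applications the margins are unknown, so the copula density has to be estimated from ranks. The observations often form a time series, and the region of interest is often near a corner of the unit cube, where common copula densities are unbounded. A limit theory should cover these three features together.

Bernstein density estimators go back to Vitale (1975), and Sancetta and Satchell (2004) adapt them to copulas. When no margins are estimated, Babu and Chaubey (2006) treat mixing data on a hypercube, Leblanc (2012) computes the boundary bias and variance, and Ouimet (2021) treats independent data on the simplex. Bouezmarni, Rombouts, and Taamouti (2008), hereafter BRT, state a central limit theorem for the Bernstein density copula. It assumes known margins, geometric α-mixing, a twice differentiable density, a fixed interior point and an order $k=O(n^{2/(d+4)})$.

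The closest result with unknown margins is that of Janssen, Swanepoel, and Veraverbeke (2014). They prove asymptotic normality for independent bivariate data, at a fixed interior point, for $k$ of smaller order than $n^{1/2}$. Geenens, Charpentier, and Paindaveine (2017) obtain a result of the same kind for probit-transformation estimators. Bouezmarni, El Ghouch, and Taamouti (2013) prove consistency results for the Bernstein estimator of an unbounded copula density. The limit theorems of Segers, Sibuya, and Tsukahara (2017) and Berghaus and Segers (2018) concern the smoothed copula and do not give the law of its density.

We work with ranks in every dimension $d\geq 2$, and the evaluation point may vary with $n$. Under conditions (C1), (C2) and (D) of Section 2, we prove the following.

1. The estimator, centered at the smoothed density and scaled at its natural rate, is asymptotically normal exactly when an effective sample size $N_n$ diverges. At a fixed interior point this means $k^{d/2}=o(n)$, hence $k=o(n)$ for $d=2$. There the density only needs to be continuous and positive near the point.
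2. When $N_n\to\infty$, the ranks are negligible except within $O(1/k)$ of a tail-dependent corner. At such a corner we compute the Gaussian limit, which contains a rank correction.
3. If the probability of visiting a set of probability $a$ at two given times is $O(a^{1+\delta})$, with $0<\delta\le1$, then $\alpha(h)=o(h^{-1-1/\delta})$ is enough. Normality can fail under $\alpha(h)=O(h^{-1-1/\delta})$.

To our knowledge, the first two results are new even for independent data.

The central estimate is a bound on the mass of thin slabs along the grid, which controls how many observations change cell when the margins are estimated. Our comparison with independent data is a form of the dependent Lindeberg method of Rio (1995), used for kernel estimators by Bardet, Doukhan, Lang, and Ragache (2008) and El Machkouri (2011). We also use a weak Bahadur representation in the sense of Ghosh (1971). The process that appears at the corners is the known limit of empirical tail dependence functions (Drees and Huang, 1998; Einmahl, Krajina, and Segers, 2012).

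Section 2 defines the estimator and discusses the conditions. Section 3 contains the results and their proofs, with the main result in Proposition 5. Section 4 concludes with some open points.

## 2 Bernstein copula estimator

Let $\{X_i\}$ be a strictly stationary sequence in $\mathbb R^d$, $d\ge2$, with continuous marginal distribution functions $F_j$ and mixing coefficients
$$\alpha(h)=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\sigma(X_i,i\le0),\ B\in\sigma(X_i,i\ge h)\}.$$
The vector $S_i=(F_1(X_{i1}),\dots,F_d(X_{id}))$ has law $\mu$, distribution function $C$ and density $c$. Its observable counterpart $\hat S_i$ has coordinates $\hat S_{ij}=n^{-1}\#\{1\le l\le n:X_{lj}\le X_{ij}\}$. Lebesgue measure is written $|\cdot|$, and rectangles have sides parallel to the axes. We write $\lesssim$ for an inequality up to a constant factor, and $\asymp$ when it holds in both directions.

For $v\in\{0,\dots,k-1\}^d$ and $u$ in the cell $B_v=\prod_j(v_j/k,(v_j+1)/k]$, put
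$$K_k(s,u)=k^d\prod_{j=1}^dp_{v_j}(s_j),\qquad p_a(x)=\binom{k-1}{a}x^a(1-x)^{k-1-a}.$$
The rank-based estimator and its version with known margins are
$$\hat c(s)=\frac1n\sum_{i=1}^nK_k(s,\hat S_i),\qquad\tilde c(s)=\frac1n\sum_{i=1}^nK_k(s,S_i).$$
The centering and the scale are given by
$$c_k(s)=\int K_k(s,\cdot)\,d\mu,\qquad\sigma_n^2=\frac1n\int K_k(s,\cdot)^2\,d\mu .$$

Let $O$ be a product of intervals that are open relative to $[0,1]$. It may be the whole closed cube. **Throughout, $k=k_n\to\infty$ and $s=s_n$ stays in a compact subset of $O$.** Put $t(x)=x(1-x)$, let $\bar s$ be the center of a cell whose closure contains $s$, and define
$$t_j=t(\bar s_j),\qquad w_j=\sqrt{t_j/k},\qquad w=\prod_jw_j,\qquad m=c(\bar s)\,w,\qquad N_n=nm.$$
The $w_j$ are the local bandwidths and $N_n$ is the *effective sample size*.

### Conditions on the density

Put $t_*(u)=\min_jt(u_j)$ and $\ell_j(u)=t(u_j)^{3/4}t_*(u)^{1/4}$.

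**(C1)** The density is positive on $O\cap(0,1)^d$. For every $\varepsilon>0$ there is $\eta>0$ such that $|\log c(u')-\log c(u)|\le\varepsilon$ whenever $u,u'$ are in this set and $|u_j'-u_j|\le\eta\,\ell_j(u)$ for all $j$.

**(C2)** $\mu(Q)\lesssim|Q|\,c(z)$ uniformly over cubes $Q\subset O$, where $z$ is the center of $Q$.

Both conditions hold if $c$ is continuous and positive on the closure of $O$. Condition (C1) also follows from $|\partial_j\log c|\lesssim1/\ell_j$. The following unbounded densities satisfy both conditions with $O=[0,1]^d$.

*Clayton and Student copulas.* For the Clayton copula with parameter $\theta>0$, let $r_j=u_j$. For a nonsingular Student copula with $1/\theta$ degrees of freedom, let $r_j=\min(u_j,1-u_j)$. The explicit densities give
$$|\partial_j\log c|\lesssim1/r_j,\qquad c\asymp(\min_jr_j)^{1+d\theta}\prod_jr_j^{-1-\theta}.$$
The first relation yields (C1). For a cube of side $h$, let $J$ be the set of coordinates with $r_j\le h$ at its center $z$, and put $\zeta_j=r_j/h$. On the cube,
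$$c(u)/c(z)\lesssim(\min_{j\in J}\zeta_j)^{1+d\theta}\prod_{j\in J}\zeta_j^{-1-\theta},$$
where the right side is read as $1$ if $J$ is empty. It is integrable over $(0,3/2]^J$, which yields (C2).

*Bivariate Gaussian copulas.* Let $\Sigma$ be the nonsingular correlation matrix and $x_j=\Phi^{-1}(u_j)$. Then
$$t(u_j)\,|\partial_j\log c|\lesssim\frac{1+\|x\|}{1+|x_j|}\lesssim\Big(1+\log\frac{t(u_j)}{t_*(u)}\Big)^{1/2},$$
which yields (C1). For (C2) it suffices to consider cubes of small side $h$. Let $x^0$ be the image of the center $z$, and put $a=|\Phi^{-1}(h)|$ and $g=\Sigma^{-1}x^0=O(a)$. The normal density satisfies $\varphi_\Sigma(x)\le\varphi_\Sigma(x^0)\prod_je^{-g_j(x_j-x_j^0)}$.

If $z_j$ is farther than $h$ from $\{0,1\}$, the image of the $j$th side has length of order $h/\varphi(x_j^0)\lesssim1/a$. Otherwise it extends only $O(1/a)$ from $x_j^0$ towards the origin, $g_j$ has the sign of $x^0_j$, and $|g_j|\asymp a\asymp\varphi(x_j^0)/h$. In both cases the $j$th factor has integral $O(h/\varphi(x_j^0))$, which yields (C2).

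### Condition on the serial dependence

Let $\nu(A)=\mu(A)+|A\setminus O|$. This measure equals $\mu$ on $O$, and its margins have densities at most $2$. Put
$$\psi_h(a)=\sup_{\nu(A)\le a}P(S_0\in A,\ S_h\in A),\qquad\Gamma(a)=\sum_{h\ge1}\min\{\alpha(h),\ \psi_h(a)+a^2\}.$$

**(D)** $\Gamma(a)=o(a)$ as $a\to0$.

Splitting the sum at $h=\varepsilon a^{-\delta}$ shows that (D) holds if, for some $0<\delta\le1$,
$$\sup_h\psi_h(a)\lesssim a^{1+\delta}\qquad\text{and}\qquad\alpha(h)=o(h^{-1-1/\delta}).\tag{1}$$
For example, if the densities of the pairs $(S_0,S_h)$ are uniformly bounded and $c$ is bounded away from zero on $O$, then $\alpha(h)=o(h^{-2})$ suffices. Under geometric mixing it suffices that $\sup_h\psi_h(a)=o(a/\log(1/a))$.

Geometric mixing alone does not imply (D), but it does not imply the variance formula of BRT either. Consider the chain that repeats its last value with probability $1/2$ and otherwise draws afresh from $\mu$. It has $\alpha(h)\le2^{-h}$, and every nonconstant bounded function of it has autocorrelations $2^{-h}$. The variance of $\tilde c(s)$ is therefore asymptotically three times its value for independent data. Some restriction on repeated visits is thus needed.

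## 3 Main results

We first study counts in small sets and the mass of $\mu$ near $s$. We then determine the effect of the ranks, deduce the central limit theorem, and show that the mixing rate in (1) is optimal.

Let $\mu_n$ be the empirical measure of $S_1,\dots,S_n$. Write $Z_n(f)=n\int f\,d(\mu_n-\mu)$ and $Z_n(A)=Z_n(\mathbf 1_A)$. Put
$$b_j=kw_j=\sqrt{kt_j}\ge\tfrac12,\qquad b_*=\min_jb_j,$$
$$W(y)=\{u\in[0,1]^d:|u_j-\bar s_j|\le yw_j\text{ for all }j\}.$$
Estimates are for large $n$. The constant $L$ may change from line to line. Unless indicated, constants do not depend on $n$, $k$, $s$, or on the parameters $y$, $\varepsilon$, $\lambda$ below.

**Proposition 1 (Local Counts).** *Under (D), there are almost surely no ties in any coordinate, and the following hold.*

*(a) $\mathrm{Var}\,Z_n(A)\lesssim n\nu(A)$ for all Borel sets $A$.*

*(b) For every $\varepsilon>0$ there is $L_\varepsilon$ such that, for every rectangle $T$,*
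$$E\sup_{R\subset T}|Z_n(R)|\le\varepsilon\,n\nu(T)+L_\varepsilon\sqrt{n\nu(T)},$$
*where the supremum is over rectangles.*

*(c) Let $a_n\to0$ and $na_n\to\infty$. If the functions $f_n$ are uniformly bounded and vanish outside sets of $\nu$-measure $O(a_n)$, then for every real $\xi$,*
$$E\exp\Big(\frac{\mathrm i\xi Z_n(f_n)}{\sqrt{na_n}}\Big)-\exp\Big(-\frac{\xi^2}{2a_n}\int f_n^2\,d\mu\Big)\to0.$$

*Proof.* If $\alpha(h)=0$, then $S_0$ and $S_h$ are independent and do not tie. Otherwise (D) gives $\psi_h(a)=o(a)$. Cutting the cube into $M$ equal slabs then gives $P(S_{0j}=S_{hj})\le M\psi_h(2/M)\to0$.

(a) Condition (D) implies $\sum_h\alpha(h)<\infty$, and hence $\Gamma(a)\lesssim a$ for all $a>0$. Summing covariances gives $\mathrm{Var}\,Z_n(A)\le n\nu(A)+2n\Gamma(\nu(A))$.

(b) In each coordinate direction, cut $T$ into $M$ slices of equal $\nu$-measure. This produces $M^d$ boxes $T_l$. Every rectangle $R\subset T$ lies between two unions of boxes whose difference has measure at most $2d\nu(T)/M$. Thus $|Z_n(R)|\le\sum_l|Z_n(T_l)|+2dn\nu(T)/M$, and (a) applies.

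(c) Put $Y_l=\exp(\mathrm i\xi f_n(S_l)/\sqrt{na_n})-1$ and $P_l=\prod_{r=1}^{l}(1+Y_r)$, so that $|P_l|=1$. Since $P_{r-1}=1+\sum_{l<r}P_{l-1}Y_l$,
$$EP_r-EP_{r-1}\,E(1+Y_r)=\sum_{l<r}\{E(P_{l-1}Y_lY_r)-E(P_{l-1}Y_l)\,EY_r\}.$$
By the covariance inequality for bounded mixing variables, the $l$th term is $O(\alpha(r-l)/(na_n))$. By the support condition, it is also $O(\{\psi_{r-l}(La_n)+(La_n)^2\}/(na_n))$. Iterating over $r$ gives
$$|EP_n-(1+EY_1)^n|=O(\Gamma(La_n)/a_n)\to0.$$
We may therefore treat the $S_i$ as independent. The claim then follows from a third-order Taylor expansion, because $\int|f_n|^p\,d\mu=O(a_n)$ for $p=1,2,3$. □

Next we write the kernel as a mixture of indicators of rectangles. Let $H$ be binomial with parameters $k-1$ and $s_j$. Then $1+\mathrm{Var}\,H\asymp b_j^2$ and $|EH-k\bar s_j|\le3/2$. For $\xi=\pm1/b_j$,
$$p_a(s_j)=e^{-\xi(a-EH)}\,E[e^{\xi(H-EH)}]\,p_a',$$
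where $p'$ is the exponentially tilted binomial law. Since $|\xi|\le2$, the expectation is bounded and the variance of $p'$ is comparable with $\mathrm{Var}\,H$. A binomial law with variance $\varsigma^2$ has largest probability $O(1/(1+\varsigma))$. Hence, for a constant $L_0$,
$$b_j\,p_a(s_j)\le L_0\,e^{-|x-\bar s_j|/w_j},\qquad a/k\le x\le(a+1)/k.\tag{2}$$

By unimodality, the intervals $(a/k,(a+1)/k]$ with $b_jp_a(s_j)>L_0e^{-y_j}$ form a single interval, possibly empty. Let $R$ be the product of these intervals over $j$, and put $y=1+\max_jy_j$. Let $\Pi$ be the law under which $y_1,\dots,y_d$ are independent standard exponentials. Integrating over the levels gives
$$wK_k(s,u)=L_0^d\int\mathbf 1_R(u)\,d\Pi,\qquad R\subset W(y).\tag{3}$$
Note that $\int e^{L\sqrt y}\,d\Pi<\infty$ for every $L$.

For a corner $e\in\{0,1\}^d$, let $Q_e(h)$ be the subcube of side $h$ that contains $e$.

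**Proposition 2 (Local Mass and Scale).** *Under (C1) and (C2), the following hold.*

*(a) $\nu(W(y))\le e^{L\sqrt y}m$ for all $y\ge1$.*

*(b) $c_k(s)\asymp c(\bar s)$ and $nw\sigma_n\asymp\sqrt{N_n}$. In particular, $c_k(s)/\sigma_n\asymp\sqrt{N_n}$.*

*(c) $km\lesssim b_*^{2-d}\prod_j(b_*/b_j)^{1/2}\lesssim1$. If $k\|s-e\|$ is bounded for a corner $e$, then $m\asymp\mu(Q_e(1/k))$.*

*(d) Let $y\ge1$ and $0<\varepsilon\le1$, and let $x\in\{1/k,\dots,(k-1)/k\}$ satisfy $|x-\bar s_j|\le yw_j$. Then*
$$\mu\{u\in W(2y):|u_j-x|\le\varepsilon yw_j\}\le\varepsilon\,e^{L\sqrt y}\,k^{-1/4}m^{3/4}.$$

*Proof.* For an interval $I\subset[0,1]$ and $x\in I$,
$$\int_It^{-3/4}\lesssim\min\{|I|^{1/4},\ |I|\,t(x)^{-3/4}\}.\tag{4}$$
The first bound is direct. The second follows from the first if $|I|>t(x)/2$, and otherwise from $t\ge t(x)/2$ on $I$.

For $u,u'$ in the box $O\cap\{t_*\ge h\}$, condition (C1) gives
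$$|\log c(u')-\log c(u)|\lesssim1+h^{-1/4}\sum_j\Big|\int_{u_j}^{u_j'}t^{-3/4}\Big|.\tag{5}$$
To see this, move one coordinate at a time in steps of length $\eta\,t(x)^{3/4}h^{1/4}$, where $x$ is its current value and $\eta$ is small. Each step changes $\log c$ by at most $1$. Each full step contributes at least a constant multiple of $h^{1/4}$ to the integral.

Apply (5) on the concentric half of a cell $B_v\subset O$ with center $z_v$. Together with (C2), this gives $\mu(B_v)\asymp k^{-d}c(z_v)$.

Choose $\eta_0>0$ so that all cells meeting $W(3\eta_0\sqrt k)$ lie in a fixed compact set $O'\subset O$. Suppose that $B_v$ meets $W(y)$, where $1\le y\le\eta_0\sqrt k$. By (4) and (5) with $h=1/(4k)$,
$$|\log c(z_v)-\log c(\bar s)|\lesssim1+\sum_j\min\{(yb_j)^{1/4},\ yb_j^{-1/2}\}\lesssim\sqrt y.$$
Therefore
$$e^{-L\sqrt y}\le k^d\mu(B_v)/c(\bar s)\le e^{L\sqrt y}.\tag{6}$$
Comparing $\bar s$ with a fixed point in (5) gives $|\log c(\bar s)|\lesssim k^{1/4}$. Since $w\ge(2k)^{-d}$,
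$$1\le e^{L\sqrt y}m\qquad\text{for }y>\eta_0\sqrt k.\tag{7}$$

(a) The set $W(y)$ meets $O(y^dk^dw)$ cells. Use (6) for $y\le\eta_0\sqrt k$ and (7) otherwise.

(b) By (3) and (a), $c_k(s)\lesssim m/w$. Since $K_k\lesssim1/w$, also $n\sigma_n^2\lesssim m/w^2$.

For the lower bounds, note that $K_k(s,\cdot)$ is constant on cells and has Lebesgue integral $1$. By (2), for a fixed $y_0$, the union $U$ of the cells meeting $W(y_0)$ carries half of this integral. By (6), $\int_UK_k\,d\mu\gtrsim m/w$ and $\mu(U)\lesssim m$. The Cauchy–Schwarz inequality gives $n\sigma_n^2\gtrsim m/w^2$.

(c) For small fixed $\eta$, consider the box with center $\bar s$ and half-sides $\eta\ell_j(\bar s)$. By (C1), its mass is at least a constant times $c(\bar s)\prod_j\ell_j(\bar s)$. The margins of $\mu$ are uniform, so its mass is at most $2\eta t_*(\bar s)=2\eta b_*^2/k$. The first claim follows because
$$w_j/\ell_j(\bar s)=(b_jb_*)^{-1/2}.\tag{8}$$
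The second claim follows from (6), since then $w\asymp k^{-d}$.

(d) We first bound the integral of $c$ over a section. Let $0<x'<1$ and $r>0$. Let $A$ be a set of values of the other coordinates such that $\{x'\}\times A\subset O'$, and put $M=\mu([x'-r,x'+r]\times A)$. We claim that
$$\int_Ac(x',u_{-j})\,du_{-j}\lesssim\frac Mr+\Big(\frac M{t(x')}\Big)^{3/4}.\tag{9}$$

For dyadic $h$, let $A_h$ be the part of $A$ on which $h\le t_*(x',u_{-j})<2h$. Put
$$M_h=\mu([x'-r,x'+r]\times A_h),\qquad r_h=\min\{r,\ \eta\,t(x')^{3/4}h^{1/4}\},$$
with $\eta$ small and fixed. By (C1),
$$r_h\int_{A_h}c(x',u_{-j})\,du_{-j}\lesssim\mu([x'-r_h,x'+r_h]\times A_h)\lesssim\min(M_h,h).$$
The bound by $h$ holds because this set lies in $\{t_*\le4h\}$ and the margins are uniform. Divide by $r_h$ and sum over $h$. Since $\sum_hM_h=M$ and $\sum_hh^{-1/4}\min(M,h)\lesssim M^{3/4}$, we obtain (9).

Now let $y\le\eta_0\sqrt k$. We have $t(x)\ge t_j/(8y^2)$. Indeed, $t(x)\ge t_j/2$ if $y\le b_j/2$, and otherwise we use $t(x)\ge1/(2k)=t_j/(2b_j^2)$. Apply (9) to the sections of $W(2y)$, with $r=w_j$ and $M\le\mu(W(3y))$, and integrate over $x'$ using (4). The mass in (d) is at most
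$$\varepsilon e^{L\sqrt y}\big(m+w_jt_j^{-3/4}m^{3/4}\big).$$
Here $w_jt_j^{-3/4}\lesssim k^{-1/4}$, and $m\lesssim k^{-1/4}m^{3/4}$ by (c). For $y>\eta_0\sqrt k$, bound the mass by $2\varepsilon yw_j$ and use (7). □

Call a sequence $(k_n,s_n)$, or a subsequence of it, *critical* if for some corner $e$
$$k\|s-e\|=O(1)\qquad\text{and}\qquad\liminf\,k\,\mu(Q_e(1/k))>0.$$
The second requirement expresses tail dependence at $e$.

**Proposition 3 (Effect of the Ranks).** *Assume (C1), (C2) and (D). If $N_n\to\infty$ and no subsequence is critical, then $\hat c(s)-\tilde c(s)=o_P(\sigma_n)$.*

The proof uses (D) only through the absence of ties and the bound $\Gamma(a)\lesssim a$. Its first two steps apply to critical sequences as well.

*Proof.* By Proposition 2(c), $k/n=km/N_n\to0$. For $0<a<k$, let $q_j(a/k)$ be the $\lfloor na/k\rfloor$th smallest of $S_{1j},\dots,S_{nj}$, and put $q_j(0)=0$ and $q_j(1)=1$.

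For a rectangle $R$ made of cells, let $\hat R$ be obtained by applying $q_j$ to the endpoints of its $j$th side, for each $j$. Then $\hat S_i\in R$ if and only if $S_i\in\hat R$. By (3),
$$nw\{\hat c(s)-\tilde c(s)\}=L_0^d\int\Delta(R)\,d\Pi,\qquad\Delta(R)=n\{\mu_n(\hat R)-\mu_n(R)\}.\tag{10}$$
By Proposition 2(b), we must show that this is $o_P(\sqrt{N_n})$.

*Step 1: displacement of the grid.* Fix $\lambda\ge2$ and put $\varepsilon_n=\lambda\sqrt{k/n}$, which tends to $0$. Let $E_\lambda$ be the event that
$$|q_j(x)-x|\le\varepsilon_nyw_j$$
for all $j$, all $y\ge1$ and all grid points $x$ with $|x-\bar s_j|\le yw_j$. We show that $\limsup_nP(E_\lambda^c)\lesssim\lambda^{-2}$.

Let $G_j(x)=Z_n(\{u_j\le x\})$. Take $y\in\{1,2,4,\dots\}$ and $r=\varepsilon_nyw_j/2$, so that $2/n\le r\le yw_j$. If $|q_j(x)-x|>r$, then $|G_j|\ge nr/2$ at one of the points $x\pm r$ that lie in $[0,1]$.

As $x$ varies, these points form two progressions with spacing $1/k$ and at most $4yb_j$ terms each. By Proposition 1(a), $G_j$ has variance $O(nyt_j)$ at each of them, and its increment over $l$ steps has variance $O(nl/k)$.

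The Rademacher–Menshov inequality (Serfling, 1970) states that if $E(U_l-U_{l'})^2\le\beta|l-l'|$ for $0\le l,l'\le M$, then $E\max_l(U_l-U_0)^2\le\beta M(\log_22M)^2$. Over our points it gives
$$E\max G_j^2\lesssim nyt_j+ny\,\frac{t_j}{b_j}\log^2(8yb_j)\lesssim ny^{3/2}t_j.$$
Since $(nr)^2=n\lambda^2y^2t_j/4$, the probability of failure at level $y$ is $O(\lambda^{-2}y^{-1/2})$. Summing over dyadic $y$ proves the claim.

*Step 2: observations that change cell.* Let $R\subset W(y)$. On $E_\lambda$, move the endpoints of $R$ one at a time. This writes $\mathbf 1_{\hat R}-\mathbf 1_R$ as a signed sum of at most $2d$ indicators of rectangles. Each of these rectangles lies in a nonrandom slab as in Proposition 2(d), with $\varepsilon=\varepsilon_n$. If $T(R)$ is the union of these slabs, then
$$E[|\Delta(R)|;E_\lambda]\le n\mu(T(R))\le\lambda e^{L\sqrt y}(km)^{1/4}\sqrt{N_n}.\tag{11}$$

Fix $y_0$. For $y\le y_0$ the slabs lie in $O$, so each has $n\nu=O(\sqrt{N_n})$. Proposition 1(b) gives, uniformly in $R\subset W(y_0)$,
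$$E[|Z_n(\hat R)-Z_n(R)|;E_\lambda]=o(\sqrt{N_n}).\tag{12}$$

Also, $n\{q_j(x)-x\}=-G_j(q_j(x))+O(1)$. The full slab $\{|u_j-x|\le\varepsilon_ny_0w_j\}$ has $n\nu=O(\sqrt{nt_j})$, and $nt_j\to\infty$. Proposition 1(b) therefore gives, uniformly over grid points with $|x-\bar s_j|\le y_0w_j$,
$$E\big[\,|n\{q_j(x)-x\}+G_j(x)|\,;E_\lambda\big]=o(\sqrt{nt_j}).\tag{13}$$

*Step 3: conclusion.* Suppose that along a subsequence $km$ is bounded away from $0$ and $b_*$ is bounded. By Proposition 2(c), all the $b_j$ are then bounded, and a further subsequence is critical. This is excluded. Passing to subsequences, we may thus assume that $km\to0$ or that $b_*\to\infty$.

If $km\to0$, integrate (11) with respect to $\Pi$, and let $n\to\infty$ and then $\lambda\to\infty$.

Suppose that $b_*\to\infty$. Since $km\lesssim1$, (11) allows us to discard the part $y>y_0$ of (10), for large $y_0$. By (12), it remains to treat $n\{\mu(\hat R)-\mu(R)\}$ for $R\subset W(y_0)$. By (8) and (C1), $c/c(\bar s)\to1$ uniformly on $W(2y_0)$. Hence, on $E_\lambda$,
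$$n|\mu(\hat R)-\mu(R)|\le n\,c(\bar s)\,\big||\hat R|-|R|\big|+o(1)\,n\mu(T(R)).$$
The last term is $o(\sqrt{N_n})$ by (11).

Let $I_j$ and $\hat I_j$ be the sides of $R$ and $\hat R$. The variance of $Z_n(\{u_j\in I_j\})$ is $O(nw_j)=o(nt_j)$. Applying (13) at both endpoints of $I_j$ gives
$$E\big[\,\big||\hat I_j|-|I_j|\big|\,;E_\lambda\big]=o(w_j\sqrt{k/n}).$$
All the sides have length $O(w_j)$. The first term therefore has expectation $o(nm\sqrt{k/n})=o(\sqrt{N_n})$ on $E_\lambda$, uniformly in $R$. Let $n$, $y_0$ and $\lambda$ tend to infinity, in this order. □

We turn to critical sequences. Reversing the sign of some coordinates of the data changes each count $n\mu_n(\hat R)$ by at most $2d$, once $R$ is reflected accordingly. This is negligible when $N_n\to\infty$, so it suffices to treat the corner $0$.

By the Arzelà–Ascoli theorem, every sequence that is critical at $0$ has a subsequence along which
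$$ks\to x\in[0,\infty)^d,\qquad\Lambda_k(z):=kP(kS_1\le z)\to\Lambda(z),\qquad\Lambda(1,\dots,1)>0,\tag{14}$$
for all $z\in[0,\infty]^d$ with at least one finite coordinate.

Let $\mathbb W$ be the centered Gaussian process with covariance $\Lambda(z\wedge z')$. Let $z^{(j)}$ have $j$th coordinate $z_j$ and all other coordinates infinite. With $\pi_a(x)=e^{-x}x^a/a!$, put
$$\omega_v=\prod_j\{\pi_{v_j-1}(x_j)-\pi_{v_j}(x_j)\},\qquad v\in\{1,2,\dots\}^d.$$

**Proposition 4 (Tail-Dependent Corners).** *Assume (C1), (C2), (D), (14) and $k=o(n)$. Then $\Lambda$ has positive continuous partial derivatives on $(0,\infty)^d$. With $\mathbb B(z)=\mathbb W(z)-\sum_j\partial_j\Lambda(z)\,\mathbb W(z^{(j)})$,*
$$n^{1/2}k^{1/2-d}\big(\hat c(s)-c_k(s),\ \tilde c(s)-c_k(s)\big)\xrightarrow{d}\Big(\sum_v\omega_v\mathbb B(v),\ \sum_v\omega_v\mathbb W(v)\Big).$$
*The first component of the limit has positive variance. If $x=0$, so does the difference of the two components.*

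For example, take $s=0$ for a bivariate Clayton or Student copula with tail dependence coefficient $\Lambda_0$. Symmetry and homogeneity give $\partial_j\Lambda(1,1)=\Lambda_0/2$. Using ranks then multiplies the asymptotic variance by $(1-\Lambda_0)(1-\Lambda_0/2)$.

*Proof.* By Proposition 2(c), $km\asymp1$, so $N_n\asymp n/k\to\infty$.

Put $\chi_k(z)=k^{1-d}c(z/k)$. Then $\chi_k(k\bar s)\asymp1$. By (5) and (C1), the functions $\log\chi_k$ are bounded and equicontinuous on compact subsets of $(0,\infty)^d$. Every limit of the $\chi_k$ is a density of $\Lambda$ there. Hence $\chi_k$ converges locally uniformly to a positive continuous function $\chi$.

Consider the integral of $\chi_k(z_j,\cdot)$ over $\prod_{l\ne j}(0,z_l]$. By (9), with $r=1/k$ and $M\le d\varepsilon/k$, the region where some other coordinate is below $\varepsilon$ contributes $O(\varepsilon^{3/4})$. This bound is uniform in $k$ and locally uniform in $z$. The integrals are therefore continuous in $z$, they equal $\partial_j\Lambda_k(z)$, and they converge locally uniformly. Their limit is $\partial_j\Lambda(z)\in(0,1]$.

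Let $R_v=\prod_j(0,v_j/k]$. Summation by parts, with $p_k=0$, gives
$$n^{1/2}k^{1/2-d}\{\hat c(s)-c_k(s)\}=\sum_{v\in\{1,\dots,k\}^d}\omega_{k,v}\sqrt{nk}\,\{\mu_n(\hat R_v)-\mu(R_v)\},$$
where $\omega_{k,v}=\prod_j\{p_{v_j-1}(s_j)-p_{v_j}(s_j)\}$. The same identity holds for $\tilde c$, with $R_v$ in place of $\hat R_v$.

We have $\omega_{k,v}\to\omega_v$ and $|\omega_{k,v}|\le\prod_jL^{v_j}/(v_j-1)!$, where constants may now depend on $x$. By (11) and Proposition 1(a), the random factor has absolute mean at most $\lambda e^{L\sqrt{\|v\|}}$ on $E_\lambda$. It is thus enough to prove joint convergence for finitely many $v$.

For fixed $v$, combine (12), the mean value theorem for $\Lambda_k$, and (13). This gives
$$\sqrt{nk}\,\{\mu_n(\hat R_v)-\mu(R_v)\}=\sqrt{k/n}\,\Big\{Z_n(R_v)-\sum_j\partial_j\Lambda(v)\,G_j(v_j/k)\Big\}+o_P(1).$$
Proposition 1(c) with $a_n=1/k$ and the Cramér–Wold device give the stated limit.

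By Fatou's lemma, the variance of the first component is at least $\int_{(0,\infty)^d}g^2\chi$, where
$$g(z)=\prod_j\pi_{\lfloor z_j\rfloor}(x_j)-\sum_j\sum_v\omega_v\,\partial_j\Lambda(v)\,\mathbf 1\{z_j\le v_j\}.$$
If this integral vanished, the product $\prod_j\pi_{a_j}(x_j)$ would be a sum of functions of the single coordinates $a_j$. Its increments in $a_1$ would then not depend on $a_2$. Letting $a_2\to\infty$ shows that they would be zero. This is impossible for a probability mass function, so the variance is positive.

If $x=0$, only $v=(1,\dots,1)$ contributes. The covariances of $\mathbb W$ are nonnegative, so the difference of the two components has variance at least $\sum_j\partial_j\Lambda(v)^2>0$. □

We can now state the main result.

**Proposition 5 (Asymptotic Normality).** *Assume (C1), (C2) and (D). Let $k_n\to\infty$, and let $s_n$ be any sequence in a compact subset of $O$.*

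*(a) There are numbers $\tau_n\asymp\sigma_n$ such that*
$$\frac{\hat c(s_n)-c_{k_n}(s_n)}{\tau_n}\xrightarrow{d}N(0,1)$$
*if and only if $N_n\to\infty$.*

*(b) If $N_n\to\infty$ and no subsequence is critical, one may take $\tau_n=\sigma_n$.*

*(c) Let $O=[0,1]^d$. Then $\hat c(s_n)-\tilde c(s_n)=o_P(\sigma_n)$ for all sequences with $k_n\to\infty$ and $N_n\to\infty$ if and only if $\mu(Q_e(h))=o(h)$, as $h\to0$, at every corner $e$.*

*Proof.* (b) By Proposition 3, it suffices to treat $\tilde c$. Put $f=wK_k(s,\cdot)$, so that $Z_n(f)=nw\{\tilde c(s)-c_k(s)\}$, and let $f_0=f\mathbf 1_{W(y_0)}$. By (3), Minkowski's inequality and Propositions 1(a) and 2(a),
$$\frac{\|Z_n(f-f_0)\|_{L^2(P)}}{\sqrt{N_n}}+\frac{\|f-f_0\|_{L^2(\mu)}}{\sqrt m}\lesssim\int_{y>y_0}e^{L\sqrt y}\,d\Pi.$$
The right side tends to $0$ as $y_0\to\infty$. For fixed $y_0$, Proposition 1(c) applies to $f_0$ with $a_n=m=O(1/k)$. Finally, $\int f^2d\mu/m=(nw\sigma_n)^2/N_n\asymp1$. It follows that $Z_n(f)/(nw\sigma_n)$ converges in law to $N(0,1)$.

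(a) Let $N_n\to\infty$. Along a critical subsequence, Proposition 2 gives $k=o(n)$ and $\sigma_n\asymp n^{-1/2}k^{d-1/2}$. By (b) and Proposition 4, every subsequence therefore has a further subsequence along which $\{\hat c(s)-c_k(s)\}/\sigma_n$ tends to a centered normal law with positive variance.

Let $\tau_n$ be a median of $|\hat c(s)-c_k(s)|$, divided by $\Phi^{-1}(3/4)$. Along each of these further subsequences, $\tau_n/\sigma_n$ tends to the limiting standard deviation. Hence $\tau_n\asymp\sigma_n$, and the convergence holds along the whole sequence.

Conversely, $\hat c\ge0$, so Proposition 2(b) gives
$$\{\hat c(s)-c_k(s)\}/\tau_n\ge-c_k(s)/\tau_n\ge-L\sqrt{N_n}.$$
If $N_n$ is bounded along a subsequence, the statistic is bounded below along it and cannot tend to $N(0,1)$.

(c) If the corner condition holds, no subsequence is critical and Proposition 3 applies. Suppose that it fails, say at $0$. Then (14) holds with $s=0$ along some sequence of integers $k\to\infty$. Let $k_n$ run through these integers so slowly that $k_n=o(n)$. Then $N_n\to\infty$, and Proposition 4 shows that $\hat c(0)-\tilde c(0)$ is not $o_P(\sigma_n)$. □

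To compare with BRT, fix $s\in(0,1)^d$ and let $c$ be continuous and positive near $s$. The local limit theorem and (2) give
$$\sigma_n^2\sim n^{-1}k^{d/2}V(s),\qquad V(s)=(4\pi)^{-d/2}c(s)\prod_jt(s_j)^{-1/2}.$$
Thus, under (D) and $k\to\infty$,
$$n^{1/2}k^{-d/4}\{\hat c(s)-c_k(s)\}\xrightarrow{d}N(0,V(s))\quad\Longleftrightarrow\quad k^{d/2}=o(n).$$
Suppose also that $c$ is twice continuously differentiable near $s$. Proposition 1 of BRT gives $c_k(s)=c(s)+\gamma^*(s)/k+o(1/k)$, where
$$\gamma^*(s)=\tfrac12\sum_j\{(1-2s_j)\,\partial_jc(s)+t(s_j)\,\partial_j^2c(s)\}.$$
The centering may then be replaced by $c(s)+\gamma^*(s)/k$ whenever $n=O(k^{(d+4)/2})$.

At a fixed boundary point with $r$ coordinates in $\{0,1\}$, near which $c$ is continuous and positive, the condition $N_n\to\infty$ reads $k^{(d+r)/2}=o(n)$. Along a critical sequence it reads $k=o(n)$ in every dimension.

Confidence intervals for $c_k(s)$ do not require knowing which case applies. Following Ibragimov and Müller (2010), take a fixed number $r\ge2$ of blocks of equal length $\sim n/r$, separated by gaps that tend to infinity. Compute $\hat c(s)$ on each block with the same $k$. The $r$ estimates have the same law and are asymptotically independent by mixing. If $N_n\to\infty$, Proposition 5(a) shows that their $t$-statistic, centered at $c_k(s)$, tends to Student's law with $r-1$ degrees of freedom.

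The last proposition shows that $o$ cannot be replaced by $O$ in (1), and hence not in (D).

**Proposition 6 (Optimality of the Mixing Rate).** *Let $d\ge2$, $0<\delta\le1$ and $s=(1/2,\dots,1/2)$. There are a stationary sequence with $c\equiv1$ and orders $k_n\asymp n^{2/(d+2d\delta)}$ such that*
$$\sup_h\psi_h(a)\lesssim a^{1+\delta},\qquad\alpha(h)=O(h^{-1-1/\delta}),\qquad N_n\to\infty,$$
*but no nonrandom centering and scaling makes $\hat c(s)$ converge in law to $N(0,1)$.*

For $d=2$ and $\delta=1$, the failure occurs at $k\asymp n^{1/3}$, the usual order for balancing bias and variance.

*Proof.* Take $O=[0,1]^d$. For $l\ge l_0$, with $l_0$ large, put
$$A_l=s+(2^{-l-1},2^{-l}]^d,\qquad a_l=|A_l|,\qquad h_l=\lceil a_l^{-\delta}\rceil,\qquad n_l=\lceil a_l^{-1-2\delta}\rceil.$$
Independently for each integer time and each $l$, start an *episode* of type $l$ and duration $h_l$ with probability $1/n_l$. Let $J_i$ be the largest type of an episode covering time $i$, and $J_i=0$ if there is none. Then $J_i$ is finite almost surely, $P(J_i=0)\ge1/2$, and
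$$P(J_i=l)\le h_l/n_l\le2a_l^{1+\delta}\le a_l .$$

Let $\rho_l$ be the uniform law on $A_l$. Let $\rho_0$ have density
$$\Big\{1-\sum_lP(J_0=l)\,\mathbf 1_{A_l}/a_l\Big\}\Big/P(J_0=0),$$
which lies in $[0,2]$ because the $A_l$ are disjoint. Take independent variables $U_{i,l}\sim\rho_l$, independent of the episodes, and put $X_i=S_i=U_{i,J_i}$. This sequence is stationary, has no ties, and has $c\equiv1$.

By conditional independence and the Cauchy–Schwarz inequality,
$$P(S_0\in A,\ S_h\in A)\le E\rho_{J_0}(A)^2\le4|A|^2+2\sum_l|A\cap A_l|^{1+\delta}\le6|A|^{1+\delta}.$$
Deleting the episodes that start at times $\le0$ makes $(S_i)_{i\ge h}$ independent of $(S_i)_{i\le0}$. It changes the former only if one of these episodes covers time $h$. Hence
$$\alpha(h)\lesssim\sum_{l:\,h_l>h}h_l/n_l\lesssim h^{-1-1/\delta}.$$
In particular $\Gamma(a)\lesssim a$, so Proposition 1(a) and Proposition 3 remain valid. It is therefore enough to study $\tilde c$.

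Put $k_n=4^l$ for $n_l\le n<n_{l+1}$. Then $w\asymp a_l$ and $\sqrt{N_n}\asymp h_l\to\infty$. From now on let $n=n_l$. With $f=wK_k(s,\cdot)$, put
$$D_l=\frac{\tilde c(s)-1}{\sigma_n}=\frac{Z_n(f)}{nw\sigma_n}.$$
The denominator is of order $h_l$. The sequence $D_l$ is tight by (3) and Propositions 1(a) and 2(a). By the local limit theorem, $f\gtrsim1$ on $A_l$.

Let $H_l$ be the number of episodes of type $l$ that meet $\{1,\dots,n\}$. It tends in law to a Poisson variable with mean $1$. Define $S_i^0$ and $D_l^0$ by deleting all episodes of type $l$. These variables are independent of the deleted episodes, and on $\{H_l=0\}$ they agree with $S_i$ and $D_l$ for $1\le i\le n$. Hence $D_l^0$ is tight, and $Ef(S_i^0)\le w/P(H_l=0)\lesssim w$.

Condition on $H_l=r$, with $r$ fixed. With probability tending to $1$, the $r$ episodes are disjoint and contained in $\{1,\dots,n\}$. The probability that they meet an episode of higher type is at most $r\sum_{l'>l}(h_l+h_{l'})/n_{l'}$, which tends to $0$. With probability tending to $1$, they therefore place $rh_l$ observations in $A_l$. The sum of the values $f(S_i^0)$ that they replace has conditional mean $O(rh_lw)=o(h_l)$. Thus
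$$D_l\ge D_l^0+\kappa r-o_P(1),$$
where $\kappa>0$ does not depend on $r$.

Choose $L$ such that $P(D_l^0\ge1-L)\ge1/2$ for all large $l$. Every weak limit point $D$ of $D_l$ then satisfies
$$P(D\ge\kappa r-L)\ge\frac1{2e\,r!}\qquad\text{for all }r\ge1.$$
Such a law is neither degenerate nor normal. By the convergence of types theorem, no affine normalization has a standard normal limit. □

## 4 Conclusion

Under (C1), (C2) and (D), one quantity decides whether the rank-based Bernstein density copula is asymptotically normal at its natural scale: the effective sample size $N_n$. The criterion applies in the interior, on the boundary, and at points drifting towards a pole of the density. When it holds, estimating the margins affects the limit only within $O(1/k)$ of a tail-dependent corner. The polynomial mixing rates in (1) cannot be weakened.

Our results are centered at the smoothed density $c_k$, and we have not studied its bias near a pole. We also leave open the limit laws when $N_n$ stays bounded, the boundary behavior of densities that violate (C2), and the data-driven choice of $k$.
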